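\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}{\par\noindent{\bf Input: }}
\newcommand{\op}{\par\noindent{\bf Output: }}
\newcommand{\rem}{\par\noindent{\sc Remark: }}
\newcommand{\sep}{\par\medskip\hrule\medskip}
\newcommand{\Sort}{\textsc{Sort}}
\newcommand{\Merge}{\textsc{Merge}}
\newcommand{\Strat}{\textsc{Stratify}}
\newcommand{\Cuts}{\textsc{Cuts}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Mid}{\mathit{Mid}}
\newcommand{\Out}{\mathit{Out}}

\title{Cache-Oblivious Sorting in Logarithmic Span\\ with Binary Forks and Test-and-Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider comparison sorting when one algorithm has to minimize work, span and cache misses together. For every fixed $\varepsilon>0$, we give a deterministic algorithm for the binary-forking model with test-and-set that has $O(n\log n)$ work and $O(\log n)$ span, and makes at most $(1+\varepsilon)n\log_2 n$ comparisons. It performs the same computation under every schedule. It is also cache-oblivious: its serial execution incurs the optimal $O(\frac nB\log_M n)$ misses for every block size $B$ and cache size $M$ with $B^{1+\varepsilon}\le M\le n$. The best span previously known with optimal work and misses was the $O(\log n\log\log n)$ of Cole and Ramachandran, whose algorithm does not use test-and-set. Our recursion also sorts in $O(\log n)$ time on an $n$-processor CREW PRAM, with the same bound on comparisons. A truncated form of it takes $O(\log n/\log\alpha)$ rounds with $n\alpha$ processors in the Parallel Comparison Model, for $2\le\alpha\le n$.
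\end{abstract}

\section{Introduction}

A parallel algorithm can be slow because it executes too many instructions, because its instructions form long chains of dependencies, or because it moves too much data between memory and cache. For sorting, each of these three costs has been understood since the 1980s. The methods that minimize them are different, however, and it has not been clear whether a single algorithm, written with no knowledge of the machine, can minimize all three. This paper gives such an algorithm.

\subsection{Models of Parallel Computation}

In the \emph{binary-forking model} \cite{BFGS}, asynchronous threads share a memory. Each thread is a random access machine with a constant number of registers. In one step it can also fork a new thread, allocate or free a piece of memory, or apply test-and-set to a bit. The \emph{work} of an execution is its number of instructions. Its \emph{span} is the depth of the tree formed by its instructions. Our bounds on both hold for every input and every schedule. The \emph{fork-join model} is the restriction in which test-and-set is replaced by properly nested joins.

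In the \emph{cache-oblivious model} \cite{FLPR}, memory is divided into blocks of $B$ words, and a cache holds $M\ge2$ words. An access to a block outside the cache is a \emph{miss}. The algorithm knows neither $M$ nor $B$. The replacement policy may be optimal or least-recently-used. The cache is \emph{tall} if $M\ge B^{1+\varepsilon}$ for a fixed $\varepsilon>0$. As usual, the cache complexity of a parallel program is that of its \emph{serial execution}, which finishes the first branch of each fork before starting the second and keeps the frames of procedure calls on a stack.

A CREW PRAM has synchronous processors that may read, but not write, the same shared cell simultaneously. The Parallel Comparison Model (PCM) charges only for rounds of comparisons, with one comparison per processor in a round. The Parallel External Memory model (PEM) \cite{AGNS} gives each of $p$ processors a private cache.

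\subsection{Sorting and Merging}

Throughout, keys can only be compared and copied, and logarithms without a base are binary. Sorting $n$ keys needs $n\log n-O(n)$ comparisons, and hence $\Omega(\log n)$ span when forks are binary. With a tall cache and $n\ge M$, it needs $\Omega(\frac nB\log_M n)$ misses \cite{AV}. No cache-oblivious comparison sort is optimal without a tall-cache assumption \cite{BF}.

\subsubsection{On PRAM and PCM}

The AKS network \cite{AKS} and Cole's pipelined merge sort \cite{Cole} take $O(\log n)$ time with $n$ processors. On PCM with $n\alpha$ processors, $2\le\alpha\le n$, the complexity is $\Theta(\log n/\log\alpha)$ \cite{AAV}.

Sajith, Panda and Senko \cite{SPS} treat PRAM, PCM and PEM with one procedure, Stratify, which splits a multiway merge into small independent problems. Their algorithms form a sequence, from which a member is selected according to the input size. They ask for recursive versions for PRAM and PCM. Their use of one splitting procedure across models is our starting point, though our proofs do not rely on their results.

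\subsubsection{On models with caches}

Funnelsort \cite{FLPR} is an optimal sequential cache-oblivious sort. Merge sorts for PEM are efficient in parallel, but they are tuned to $p$, $M$ and $B$ \cite{AGNS,JLS}.

Blelloch, Gibbons and Simhadri \cite{BGS} combined optimal work and optimal cache-oblivious complexity with span $O(\log^2n)$, or $O(\log^{3/2}n)$ using randomization. The deterministic fork-join algorithm SPMS of Cole and Ramachandran \cite{CR}, first published in 2010, reduced the span to $O(\log n\log\log n)$. Its recursion resembles that of Sharesort \cite{CP}.

\subsubsection{On the binary-forking model}

Blelloch, Fineman, Gu and Sun \cite{BFGS} obtained optimal work and $O(\log n)$ span with randomization and test-and-set. Ahmad et al.\ \cite{Ahmad} did so with randomization and concurrent writes. Test-and-set also allows a given AKS network to be evaluated in $O(\log n)$ span. None of these methods is known to have optimal cache complexity. Goodrich, Jacob and Sitchinava \cite{GJS} showed that atomic operations matter at this precision: without them, evaluating a butterfly network needs $\Omega(\log n\log\log n)$ span.

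\subsection{Our Results}

Fix $\varepsilon>0$; hidden constants may depend on it. We construct one deterministic recursive sorting algorithm and prove the following.

\begin{enumerate}
\item In the binary-forking model with test-and-set, it has $O(n\log n)$ work and $O(\log n)$ span, and makes at most $(1+\varepsilon)n\log n$ comparisons (Theorem~\ref{th:span}). Its serial execution incurs $O(\frac nB\log_M n)$ misses whenever $B^{1+\varepsilon}\le M\le n$ (Theorem~\ref{th:cache}). These two theorems are our main result.

\item For each $p\le n/2$, the same computation has a $p$-processor schedule of length $O(\frac np\log n)$. This schedule incurs $O(\frac nB\log_{M'}n)$ private-cache misses in total whenever $M'=\min\{M,n/p\}\ge B^{1+\varepsilon}$. Scheduling overhead and false sharing are not charged (Theorem~\ref{th:private}).

\item It runs in $O(\log n)$ time on an $n$-processor CREW PRAM, with the same bound on comparisons (Theorem~\ref{th:pram}). With the recursion stopped early, it takes $O(\log n/\log\alpha)$ PCM rounds with $n\alpha$ processors, $2\le\alpha\le n$ (Theorem~\ref{th:pcm}). These two time bounds are known; we include them because \cite{SPS} asks for recursive algorithms that attain them.
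\end{enumerate}

The algorithm performs the same computation under every schedule. In particular, it does not obtain its cache bound by detecting a serial execution and switching to a sequential method.

The idea is as follows. To perform $h$ levels of a binary merge tree, SPMS splits the lists by key and then performs $h/2$ levels twice. Splitting has span $\Theta(h)$, so the total span is $\Theta(h\log h)$. We keep this recursion but take the splitting off the critical path. The splitting points needed at one level are computed from the lists of an \emph{earlier} level, while the levels in between are being merged. This is done at all scales at once. To keep this look-ahead local, a subproblem that performs $h$ levels is given a key interval in a subtree of height $2h$. It then holds all the data needed to prepare the subproblems that follow it.

The recursion into two halves comes from \cite{CP,CR}, and splitting a multiway merge at exact ranks appears in \cite{VSIR}. Pipelining a merge sort is Cole's idea \cite{Cole}, although we do not use his sample lists. Our flags are the single-reader futures of \cite{BRM}. Keeping a recursive serial order while removing unnecessary dependencies has been used for dynamic programming and linear algebra \cite{Tang,DST}, where the dependencies are known in advance.

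\subsection{Organization of this paper}

Section~\ref{sec:prelim} defines the synchronization and the subproblems. Section~\ref{sec:strat} gives the splitting procedure. Section~\ref{sec:bf} presents the algorithm and bounds its work and span. Section~\ref{sec:cache} counts cache misses. Section~\ref{sec:pram} treats PRAM and PCM, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We take the keys to be distinct; ties can be broken by input position. Put $\delta=\varepsilon/(1+\varepsilon)$, so that a cache is tall exactly when $B\le M^{1-\delta}$. Fix a sufficiently large integer $c\ge14/\delta$. A \emph{scale} is a power of two, $1,2,4,\ldots$, and for a scale $h$ we write
\[
s_h=2^{ch},\qquad\text{so that}\qquad s_{2h}=s_h^2 .
\]
When $c$ appears explicitly inside $O(\cdot)$, the hidden constant is absolute.

\subsection{Flags}

We write programs with nested binary forks and joins, and with \emph{flags}. A flag is first cleared. It can then be \emph{posted} by one thread and \emph{awaited} by another, which proceeds only after the post. The \emph{graph} of an execution has a node for each instruction. Its edges represent program order, forks, joins, and the dependence of each wait on its post.

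Call a program \emph{orderly} if its serial execution satisfies two conditions on every input.
\begin{itemize}
\item[(O1)] Each flag is posted at most once and awaited at most once, and each wait comes after its post.
\item[(O2)] Two accesses to the same word of the same frame, at least one of them a write, are connected by a directed path, unless they are the post and the wait of one flag.
\end{itemize}

\begin{lemma}
\label{lem:flags}
An orderly program executes the same graph and computes the same values, apart from frame addresses, under every schedule. If the graph has $W$ nodes and its longest path has $S$ nodes, the program runs in the binary-forking model with $O(W)$ work and $O(S)$ span.
\end{lemma}

\begin{proof}
By (O2) and induction along a schedule, every read returns the value it returns in the serial execution. There is no deadlock, since by (O1) the serially first unexecuted instruction is always enabled.

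We implement a flag in the way joins are implemented in \cite{BFGS}, by a bit and room for a set of registers. The waiting thread saves its registers and applies test-and-set to the bit. It continues if the bit was already set, and ends otherwise. The posting thread also applies test-and-set. If the bit was already set, it forks a thread that resumes from the saved registers. Each operation costs $O(1)$ instructions, and every path in the resulting instruction tree follows a path of the graph.
\end{proof}

Parallel loops are executed by repeatedly halving the index range. A \emph{scan} is a parallel loop that spends $O(1)$ instructions on each of a sequence of consecutive array entries. Scans, sums and prefix sums of length $t$ take $O(t)$ work and $O(1+\log t)$ span.

\subsection{Profiles, cuts and boxes}

Suppose that $2^H$ sorted lists with $N$ keys in total are to be merged, where $H\ge2$ is a scale and
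\[
s_H\le N<s_H^2 .
\]
Place the lists at the leftmost $2^H$ leaves of a complete binary tree of height $2H$, and leave the other leaves empty. Leaves have level $0$. Let $A_u$ be the sorted list of the keys below node $u$, with ranks starting at $1$. The required output is the list of the leftmost node of level $H$. Lists above level $H$ are never built. Every node counts as its own descendant.

For a descendant $u$ of $v$ and $0\le r\le|A_v|$, let $\rho_u(v,r)$ be the number of keys of $A_u$ among the $r$ smallest keys of $A_v$. The \emph{profile of $(v,r)$ down to level $\ell$} consists of the numbers $\rho_u(v,r)$ for all descendants $u$ of $v$ of level at least $\ell$. Its restriction to the subtree of a node $w$ is the profile of $(w,\rho_w(v,r))$.

Let $g<H$ be a scale and let $\mu\in[0,H]$ be a multiple of $g$. A \emph{cut of level $\mu$ and scale $g$} is a pair $(w,r)$, where $w$ has level $\mu+2g$ and $r\le|A_w|$ is a positive multiple of $s_g$. Its \emph{value} is its profile down to level $\mu$.

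A \emph{phase} is a pair $(\ell,h)$, where $h$ is a scale, $\ell\ge0$ is a multiple of $h$, and $\ell+h\le H$. It stands for the merging that leads from level $\ell$ to level $\ell+h$.

A \emph{box} of phase $(\ell,h)$ is a triple $X=(v,a,b)$, where $v$ has level $\ell+2h$ and $0\le a<b\le|A_v|$. We use the following terms.
\begin{itemize}
\item The \emph{scale} of $X$ is $h$. Its \emph{keys} are those with ranks in $(a,b]$ in $A_v$, and $|X|=b-a$.
\item Its \emph{nodes} are the descendants of $v$ of level at least $\ell$. There are fewer than $2^{2h+1}$ of them.
\item The \emph{range} of a node $u$ in $X$ is $(\rho_u(v,a),\rho_u(v,b)]$. These are the ranks in $A_u$ of the keys of $X$.
\item Its \emph{descriptor} consists of the profiles of $(v,a)$ and $(v,b)$ down to level $\ell$.
\item A cut $(w,r)$ \emph{lies in} $X$ if $w$ is a node of $X$ and $r$ is in the range of $w$.
\end{itemize}

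The \emph{root box} has phase $(0,H)$ and contains all $N$ keys. The children of a box $X$ of phase $(\ell,2g)$ are defined as follows. For $\mu\in\{\ell,\ell+g\}$ and each node $w$ of $X$ of level $\mu+2g$, break the range of $w$ after every multiple of $s_g$. Each nonempty piece $(a',b']$ gives a child $(w,a',b')$ of phase $(\mu,g)$. The child is \emph{early} if $\mu=\ell$ and \emph{late} otherwise.

Each end of a piece is an end of the range of $w$ or a cut of level $\mu$ and scale $g$ strictly between those ends. Thus the descriptor of a child can be copied from the descriptor of $X$ and the values of at most two cuts, which we call the \emph{bounding cuts} of the child.

From now on we consider only the root box and its descendants. The early children of $X$ partition its keys, and so do the late children. Hence the boxes of each phase partition all the keys. A box of scale $h$ other than the root has at most $s_h$ keys. Every box of scale $2g$, including the root, has at most $s_g^4$ keys.

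\begin{lemma}
\label{lem:count}
Let $X$ have scale $h$, and put $m=\max\{|X|,s_h\}$. In any one phase of scale $g\le h$, the box $X$ has at most $2m/s_g$ descendants.
\end{lemma}

\begin{proof}
This is clear for $g=h$. A box $Y$ of scale $2g$ forms its children of one phase from at most $2^{2g}$ ranges, so there are at most $2^{2g+1}+|Y|/s_g$ of them. By downward induction the total is at most
$2^{2g+1}\cdot 2m/s_g^2+m/s_g\le 2m/s_g$.
\end{proof}

\subsection{Buffers}

Let $X$ have phase $(\ell,2g)$ and let $\mu\in\{\ell,\ell+g,\ell+2g\}$. A \emph{level-$\mu$ buffer} for $X$ contains:
\begin{itemize}
\item a \emph{slot}, holding a key and a flag, for each rank in the range of each node of $X$ of level $\mu$;
\item a \emph{record}, holding a value and two flags, for each cut of level $\mu$ and scale at most $g$ that lies in $X$.
\end{itemize}
The two flags of a record serve the two children that the cut may bound. To \emph{publish} a slot or a record is to fill it and then post its flags.

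The slots or records of one node occupy a contiguous segment, in rank order. The segments of slots come first, from left to right. A directory with one entry per node, computed by prefix sums, locates any slot or record in $O(1)$ steps.

For a scale $j\le g$, at most $2^{4g-2j}$ nodes carry records of scale $j$. Each record has $O(2^{2j})$ words, and a range of length $t$ contains at most $1+t/s_j$ such cuts. These records therefore take $O(2^{4g}+2^{2j}|X|/s_j)$ words. Summing over $j$, the size of the buffer is
\begin{equation}
\label{eq:buffer}
O(|X|+2^{5g}).
\end{equation}

\section{Procedure Stratify}
\label{sec:strat}

Like its namesake in \cite{SPS}, the next procedure divides a multiway merge into consecutive key intervals. Here the intervals end at prescribed ranks, and no key is moved.

Fix a box $X$ of phase $(\ell,2g)$ whose level-$\ell$ keys are present in a buffer. Fix also $\mu\in\{\ell,\ell+g,\ell+2g\}$ and a buffer with records for the cuts of level $\mu$ and scale $g$ that lie in $X$.

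\sep
\noindent{\bf Procedure \Strat$(w,a,b,\sigma)$}

\ip A node $w$ of $X$ of level $\mu+2g$; a nonempty subinterval $(a,b]$ of its range, with $b-a\le2^g\sigma$; and the profiles of $(w,a)$ and $(w,b)$ down to level $\ell$.

\op Every cut $(w,r)$ of level $\mu$ and scale $g$ with $a<r\le b$ is published.

\begin{description}
\item[Step 1:] Break $(a,b]$ after every multiple of $\sigma$. This gives at most $2^g+1$ \emph{strata}.
\end{description}

\rem For a descendant $u$ of $w$ of level $\ell$, call the part of $A_u$ with ranks in $(\rho_u(w,a),\rho_u(w,b)]$ its \emph{slice}. If a key $y$ is in a slice, its rank in $A_w$ is $a$ plus the number of keys at most $y$ in all the slices. A \emph{probe} of $y$ computes this rank by parallel binary searches in the slices, followed by a sum.

\begin{description}
\item[Step 2:] For every break point $r$ and every slice in parallel, count the keys of the slice whose rank in $A_w$ is at most $r$. Do this by a search that makes $2^g$ evenly spaced probes in each round. The counts give $\rho_u(w,r)$ for every $u$ of level $\ell$.

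\item[Step 3:] Add these numbers up the tree to obtain the profile of each $(w,r)$.

\item[Step 4:] If $\sigma>s_g$, call \Strat$(w,a',b',\sigma/2^g)$ for all strata $(a',b']$ in parallel. Otherwise, publish $(w,b')$ for each stratum $(a',b']$ whose right end is a multiple of $s_g$.
\end{description}
\sep

Let \Cuts$(X,\mu)$ denote the parallel loop that calls \Strat\ with $\sigma=s_g^4$ on every nonempty range of a node of $X$ of level $\mu+2g$. Each multiple of $s_g$ in such a range is the right end of exactly one stratum at the bottom of the recursion. So each required cut is published once.

A call has at most $2^{4g}$ slices, each of length at most $s_g^4=2^{4cg}$. A probe takes $O(cg2^{4g})$ work and $O(cg)$ span. A search in Step~2 takes $O(c)$ rounds of $2^g$ probes, and there are $O(2^{5g})$ searches. Apart from its recursive calls, \Strat\ therefore takes $O(c^22^{11g})$ work and $O(g)$ span, and runs $O(2^{10g})$ binary searches at a time.

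The recursion has $3c+1$ levels. For an initial interval of length $t$, the calls of one level have disjoint intervals and number at most $2+t/s_g$. Finally, \Cuts\ starts from at most $2^{2g}$ ranges. This proves the next lemma.

\begin{lemma}
\label{lem:cuts}
\Cuts$(X,\mu)$ publishes, exactly once, each cut of level $\mu$ and scale $g$ that lies in $X$. It reads only level-$\ell$ keys of $X$. It takes
\[
O\bigl(c^3\,2^{11g}\,(2^{2g}+|X|/s_g)\bigr)
\]
work and $O(g)$ span, and uses $O(2^{11g})$ words of stack when run serially.
\end{lemma}

\section{Sorting in the Binary-Forking Model}
\label{sec:bf}

\subsection{The algorithm}

\sep
\noindent{\bf Procedure \Merge$(X,\In,\Out,\varphi)$}

\ip The descriptor of a box $X$ of phase $(\ell,h)$; buffers $\In$ and $\Out$, of levels $\ell$ and $\ell+h$, belonging to $X$ or to ancestors of $X$; and, if $X$ is an early child, an \emph{arrival flag} $\varphi$. The contents of $\In$ need not have been published yet.

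\op The slots of $X$ in $\Out$ are published. So are the cuts of level $\ell+h$ and scale less than $h$ that lie in $X$.

\medskip\noindent
If $h=1$, await the slots of $X$ in $\In$ and post $\varphi$, if given. For each of the two nodes of $X$ of level $\ell+1$, merge the ranges of its two children sequentially and publish the result in $\Out$. Then return.

\medskip\noindent
If $h=2g$, execute Step~1, and then execute Steps~2, 3 and~4 \emph{in parallel}. Their serial order is 2, 3, 4.

\begin{description}
\item[Step 1:] In the frame of this call, create a level-$(\ell+g)$ buffer $\Mid$ for $X$. Create also an array $R$ with one flag per early child, ordered by node and then by rank, and indexed by prefix sums. Clear all these flags by scans. If $\ell=0$, run \Cuts$(X,0)$ with output to $\In$.

\item[Step 2:] Loop in parallel over the nodes $w$ of $X$ of level $\ell+2g$, and for each $w$ over the early children $Y$ at $w$. Await the bounding cuts of $Y$ in $\In$, copy its descriptor, and call \Merge$(Y,\In,\Mid,R[Y])$.

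\item[Step 3:] Await all the flags of $R$ by a scan, and post $\varphi$, if given. Run \Cuts$(X,\ell+g)$ with output to $\Mid$, and \Cuts$(X,\ell+2g)$ with output to $\Out$.

\item[Step 4:] Loop as in Step~2 over the late children $Y$, whose top nodes have level $\ell+3g$. Await the bounding cuts of $Y$ in $\Mid$, copy its descriptor, and call \Merge$(Y,\Mid,\Out)$.
\end{description}

\rem Step~3 is the look-ahead. It waits only until the early children have received their \emph{input}, and it runs while they are merging. Its second call of \Cuts\ prepares the early children of the next phase of scale $h$.
\sep

\noindent{\bf Procedure \Sort$(I)$}

\ip An array $I$ of $N$ keys.

\op The same array, sorted.

\begin{description}
\item[Step 1:] If $N<s_2$, use sequential merge sort and return. Otherwise let $H\ge2$ be the scale with $s_H\le N<s_H^2$.
\item[Step 2:] Divide $I$ into $2^H$ consecutive parts whose sizes differ by at most one. Sort them recursively in parallel.
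\item[Step 3:] Compute the descriptor of the root box from the sizes of the parts. Create and clear buffers of levels $0$ and $H$ for it, and publish the parts in the first buffer by a scan.
\item[Step 4:] Call \Merge\ on the root box, and copy the result to $I$ by a scan.
\end{description}
\sep

\subsection{Correctness}

\begin{lemma}
\label{lem:correct}
\Sort\ is orderly and sorts its input.
\end{lemma}

\begin{proof}
Consider the serial execution of \Merge\ on a box $X$ of phase $(\ell,h)$. Assume that the slots of $X$ in $\In$ have been published correctly. If $\ell>0$, assume the same for the cuts of level $\ell$ and scale less than $h$ that lie in $X$. We show by induction on $h$ that every wait comes after its post, that $\varphi$ is posted if given, and that the stated output is published correctly and exactly once.

For $h=1$, the keys of $X$ below a node are the keys of $X$ below its two children. Merging the two ranges therefore gives the right keys at the right ranks.

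Let $h=2g$. The bounding cuts of the early children are available by assumption, or by Step~1 if $\ell=0$. The early children satisfy the assumption, so Step~2 publishes all slots of $\Mid$ and posts all of $R$. A cut of level $\ell+g$ and scale $j<g$ has its node at level $\ell+g+2j\le\ell+2g$. If it lies in $X$, it thus lies in exactly one early child, which publishes it. Step~3 publishes the cuts of scale $g$ in both $\Mid$ and $\Out$.

Now $\Mid$ is complete, so the late children have their bounding cuts and satisfy the assumption. They publish the slots of $X$ in $\Out$. They also publish the required cuts of each scale $j<g$, since the nodes of these have level $\ell+2g+2j\le\ell+3g$. This completes the induction, which applies to the root box by Step~3 of \Sort.

A slot is awaited only by the one box of scale $1$ that takes it as input. Each flag of a record is awaited by at most one child, and each flag of $R$ only by its owner. This proves (O1).

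For (O2), buffers and arrays $R$ are cleared before the steps that use them are forked, and are released after those steps have joined. Each slot and record is then filled once. Records, and slots read by boxes of scale $1$, are read after a wait. The slots read in Step~1 were filled before the root call. By induction on the scale, a box gets past its waits on $R$, or on its slots if $h=1$, only after all its input slots have been filled. This orders the reads in Step~3. All remaining data, namely descriptors, directories and scratch space, are ordered by forks and joins.
\end{proof}

\subsection{Work and space}

Let $X$ have scale $h$, and let $m=\max\{|X|,s_h\}$. The \emph{own} instructions of a box are those outside its recursive calls of \Merge. Consider the descendants of $X$ in one phase of scale $2g$. By Lemma~\ref{lem:count}, there are at most $2m/s_g^2$ of them, and they have at most $4m/s_g$ children. By \eqref{eq:buffer}, their scans in Steps~1 and~3 have total length $O(m)$. Directories cost $O(2^{4g})$ per box, and descriptors cost $O(2^{2g})$ per child. With Lemma~\ref{lem:cuts}, the number of their own instructions outside these scans is
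\begin{equation}
\label{eq:own}
O\bigl(c^3\,2^{11g}\,m/s_g\bigr).
\end{equation}
A phase of scale $1$ takes $O(m)$ work and at most $|X|$ comparisons. Fewer than $2h$ phases are involved, so the total work is $O(mh)$.

For the root box, $m=N$. All comparisons outside boxes of scale $1$ are counted in \eqref{eq:own}. There are at most $H$ phases of each scale, and $\sum_{g\ge1}2^{(11-c)g}=O(2^{-c})$. Hence these comparisons number $O(c^32^{-c}NH)$.

In the serial execution, the stack holds at most one box of each scale. The box $X$ uses $O(|X|+2^{6h})$ words, and a descendant of scale $j<h$ uses $O(\min\{|X|,s_j\}+2^{6j})$. The minima with $s_j\le|X|$ sum to $O(|X|)$. If $|X|\ge2^h$, only $O(1)$ scales $j<h$ have $s_j>|X|$. If $|X|<2^h$, all the minima together are at most $h2^h$. We have established the following bounds.

\begin{lemma}
\label{lem:work}
\Merge\ on a box $X$ of scale $h$ takes $O(h\max\{|X|,s_h\})$ work, and uses $O(|X|+2^{6h})$ words of stack when run serially. On the root box it makes at most $(1+O(c^32^{-c}))NH$ comparisons.
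\end{lemma}

\subsection{Span}

We state the timing argument for an arbitrary base scale, since it will be used again. A child is \emph{ready} once its parent's loop has reached it and its bounding cuts have been published. The \emph{duration} of a step is the length of the longest path through its own instructions, without time spent blocked or in recursive calls of \Merge. The forks and joins around Steps~2--4 are counted with those steps.

\begin{lemma}
\label{lem:time}
Let $f\le H/2$ be a scale and let $\kappa>0$. Suppose that:
\begin{itemize}
\item[(a)] each step of a box of scale $h>f$ has duration at most $\kappa h$;
\item[(b)] the boxes of a phase $(\ell,f)$ finish within time $\kappa f$ once all of them are ready and, if $\ell>0$, all boxes of phase $(\ell-f,f)$ have finished.
\end{itemize}
Then the root call takes time at most $34\kappa H$.
\end{lemma}

\begin{proof}
Start the root call at time $0$, and put $T(\ell)=16\kappa(\ell+H)$. We claim the following for every box of phase $(\ell,h)$ with $h\ge f$.
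\begin{itemize}
\item[(i)] It is ready, and if $h>f$ it has been called, by time $T(\ell)-8\kappa h$.
\item[(ii)] If $h=f$, it finishes by time $T(\ell)+\kappa f$.
\item[(iii)] If $h>f$, it finishes Step~3 by time $T(\ell)+2\kappa h$.
\end{itemize}
We use induction on $\ell$. For a fixed $\ell$, we prove (i) in decreasing order of scale, and then (ii) and (iii) in increasing order.

Claim (i) holds for the root. Consider a child of phase $(\mu,g)$. By (i) for its parent, the parent finishes Step~1 by time $T(\mu)-14\kappa g$. If $\mu=0$, the bounding cuts have been published by then. If $\mu>0$, they are published in Step~3 of boxes of phase $(\mu-g,2g)$ or $(\mu-2g,2g)$. By (iii), this happens by time
\[
T(\mu-g)+4\kappa g=T(\mu)-12\kappa g .
\]
The parent's Step~2 or~4 adds at most $2\kappa g$, which proves (i).

For (ii), the preceding phase, if any, has finished by time $T(\ell-f)+\kappa f\le T(\ell)$. Now apply (i) and (b).

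For (iii), the early children have scale $h/2$. By (ii) or (iii), they post their arrival flags by time $T(\ell)+\kappa h$. Step~1 has ended before then, and Step~3 adds at most $\kappa h$.

Finally, a box of phase $(\ell,h)$ returns by time $T(\ell+h)+2\kappa h$. For $h=f$ this follows from (ii). For $h>f$, induction and (iii) show that its children and its Step~3 finish by $T(\ell+h)+\kappa h$, and only joins remain. For the root the bound is $34\kappa H$.
\end{proof}

With unit-time instructions, the hypotheses hold for $f=1$ and a constant $\kappa$. Indeed, all loops and prefix sums in a box of scale $h$ have length $2^{O(h)}$, Lemma~\ref{lem:cuts} covers the calls of \Cuts, and a box of scale $1$ has $O(1)$ keys. Since $\log N<2cH$, a call of \Sort\ has span $O(H)$ and work $O(NH)$ apart from its recursive calls.

Now sort $n\ge s_2$ keys, and follow one key through the recursion of \Sort. Let $H_1,\ldots,H_t$ be the scales chosen, and let $n'\ge2$ be the size of the final call. Then $n'\le\lceil n/2^{H_1+\cdots+H_t}\rceil$, which gives
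\begin{equation}
\label{eq:sum}
H_1+\cdots+H_t+\log n'\le\log n+1 .
\end{equation}
Hence the span is $O(\log n)$ and the work is $O(n\log n)$. Sequential merge sort makes at most $n'\log n'$ comparisons. By Lemma~\ref{lem:work} and \eqref{eq:sum}, the total is at most $(1+O(c^32^{-c}))\,n(\log n+1)$. As $\log n\ge2c$, this is at most $(1+\varepsilon)n\log n$ for large $c$. Lemmas~\ref{lem:flags}, \ref{lem:correct} and~\ref{lem:work} now yield the first half of the main result.

\begin{theorem}
\label{th:span}
For every fixed $\varepsilon>0$, \Sort\ sorts $n\ge2$ keys deterministically in the binary-forking model with test-and-set, with $O(n\log n)$ work, $O(\log n)$ span and at most $(1+\varepsilon)n\log n$ comparisons. Its graph is the same under every schedule, and its serial execution uses $O(n)$ words.
\end{theorem}

\section{Sorting with Caches}
\label{sec:cache}

\subsection{Dividing the computation into chunks}

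For the analysis, fix $\lambda$ with $s_2\le\lambda<n$. In a call of \Sort\ on $N>\lambda$ keys, let $f$ be the largest scale with $f\le H/2$ and $s_f\le\lambda$. Either $s_{2f}>\lambda$, or $f=H/2$ and $s_{4f}>N>\lambda$. Together with $c\ge14/\delta$, this gives
\begin{equation}
\label{eq:f}
f>\frac{\log\lambda}{4c},\qquad 2^{13f}\le\lambda^{\delta}.
\end{equation}
The \emph{$\lambda$-chunks} are the following disjoint parts of the computation. The last three types are taken in each call of \Sort\ on more than $\lambda$ keys, with its value of $f$.
\begin{itemize}
\item[(C1)] The maximal calls of \Sort\ on at most $\lambda$ keys.
\item[(C2)] The maximal subloops of at most $\lambda$ entries in the scans of \Sort, and in the scans of Steps~1 and~3 of boxes of scale greater than $f$.
\item[(C3)] The maximal calls of \Strat\ with $b-a\le\lambda$ made for boxes of scale $2f$.
\item[(C4)] In Steps~2 and~4 of boxes of scale $2f$, the maximal subloops over at most $\lambda/s_f$ children at one node, including their recursive calls.
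\end{itemize}
All other instructions are \emph{loose}. Each chunk is an interval of the serial execution. The \emph{size} of a chunk is its number of entries for (C2), and its number of keys otherwise. It is at most $\lambda$. The \emph{footprint} of a chunk is the number of distinct blocks that it touches when run serially.

\begin{lemma}
\label{lem:chunks}
Every $\lambda$-chunk has footprint $O(\lambda/B+\lambda^\delta)$. The sum of the footprints, plus the number of loose instructions, is
\[
O\left(\left(\frac nB+\frac n{\lambda^{1-\delta}}\right)\log_\lambda n\right).
\]
\end{lemma}

\begin{proof}
Consider a chunk of size $t$. For (C1) and (C2), it touches $O(1)$ contiguous regions of $O(t)$ words, including the stack. Its footprint is $O(1+t/B)$.

A chunk of type (C3) reads at most $2^{4f}$ slices of total length $t$, and writes at most $1+t/s_f$ consecutive records. Its arguments, directory entries and stack take $O(2^{11f})$ words.

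The children in a chunk of type (C4) cover one interval of ranks at one node. In each of their two buffers, they therefore touch one segment for each of fewer than $2^{2f+1}$ nodes. By the calculation behind \eqref{eq:buffer}, these segments have total length $O(t+2^{5f})$, including the bounding cuts. The children also touch at most one segment of $R$, and $O(2^{2f})$ entries of descriptors and directories. By Lemma~\ref{lem:work}, they all reuse one stack region of $O(t+2^{6f})$ words.

Thus chunks of types (C3) and (C4) have footprint $O(t/B+2^{11f})$. With \eqref{eq:f}, this proves the first assertion.

For the second assertion, fix a call of \Sort\ on $N>\lambda$ keys and a phase of scale $2g\ge2f$. This phase has at most $2N/\lambda$ boxes: either it consists of the root box, or $s_{2g}>\lambda$ and Lemma~\ref{lem:count} applies. Note that a loop of $t$ iterations has $O(1+t/t_0)$ maximal subloops of at most $t_0$ iterations, for $t_0\ge1$, and $O(1+t/t_0)$ instructions outside them. The scans of the phase have total length $O(N)$, so they contribute $O(N/B+N/\lambda)$. For the remaining instructions there are two cases.

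If $g>f$, then $s_g>\lambda$. The remaining own instructions are loose, and by \eqref{eq:own} they number
\[
O(2^{11g}N/s_g)=O(N/s_g^{1-\delta})=O(N/\lambda^{1-\delta}).
\]

If $g=f$, then \Cuts\ and Steps~2 and~4 loop over $O(2^{2f}N/\lambda)$ pairs of a box and a node. Only $O(N/\lambda)$ calls of \Strat\ have $b-a>\lambda$, because the intervals at each of its $O(1)$ recursion levels are disjoint. Each such call has $O(2^{11f})$ loose instructions and at most $2^f+1$ recursive calls. Directories add $O(2^{4f})$ loose instructions per box. So there are $O(2^{2f}N/\lambda)$ chunks of types (C3) and (C4), and their sizes sum to $O(N)$. The contribution is $O(N/B+2^{13f}N/\lambda)$.

By \eqref{eq:f}, the phase contributes $O(N/B+N/\lambda^{1-\delta})$ in both cases. The same bound covers the call of \Sort\ itself, which has $O(1)$ scans and $O(2^{3H})=O(N^\delta)$ further instructions. It also covers the constant terms in the footprints of its $2^H$ recursive calls, where these are chunks.

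There are fewer than $H/f=O(H/\log\lambda)$ phases of scale at least $2f$. By \eqref{eq:sum}, the products $NH$ sum to at most $n\log n$ over all calls. Finally, the sizes of the chunks of type (C1) sum to $n$.
\end{proof}

\subsection{One processor}

Let $M\ge B^{1+\varepsilon}$, so that $M^\delta\le M/B$. Put $\lambda=\gamma M$ for a small constant $\gamma\in(0,1)$. By Lemma~\ref{lem:chunks}, every footprint is $O((\gamma+\gamma^\delta)M/B)$. We fix $\gamma$ so that this is at most $M/B$.

Under least-recently-used replacement, a chunk then misses at most once on each block that it touches, whatever the initial contents of the cache. A loose instruction causes $O(1)$ misses. Optimal replacement does no worse. Since $n/\lambda^{1-\delta}=O(n/B)$, Lemma~\ref{lem:chunks} bounds the misses by $O(\frac nB\log_M n)$.

Two cases fall outside the lemma. If $\lambda<s_2$, then $M$ and $B$ are bounded by constants, and the work bound suffices. If $n\le\lambda$, the entire execution fits in the cache and incurs $O(1+n/B)$ misses. This completes the main result.

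\begin{theorem}
\label{th:cache}
For all $M$ and $B$ with $M\ge B^{1+\varepsilon}$, the serial execution of the algorithm of Theorem~\ref{th:span} incurs
\[
O\left(1+\frac nB\,(1+\log_M n)\right)
\]
cache misses. The algorithm does not depend on $M$ or $B$.
\end{theorem}

\subsection{Several processors with private caches}

The locality of the algorithm can also be kept in a parallel execution. We count the misses in $p\le n/2$ private caches. We do not charge for computing the schedule, or for false sharing, which is the interference between processors that use different words of one block.

Put $\lambda=\gamma n/p$, and contract every $\lambda$-chunk into one job. A job starts only after all its predecessors have finished, and runs serially on one processor. Each loose instruction is also a job. If $\lambda<s_2$, contract nothing. The contracted graph is acyclic, because chunks are intervals of the serial order. A greedy schedule has length at most $W/p+D$, where $W$ is the work and $D$ is the largest total length of the jobs on a path \cite{Graham}.

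Without contraction, $D=O(\log n)$. With contraction, the analysis of Section~\ref{sec:strat} and Lemma~\ref{lem:work} give the following job lengths: $O(\lambda\log\lambda)$ for (C1), $O(\lambda)$ for (C2) and (C3), and $O(\lambda f)$ for (C4).

A path through one step of a box of scale $h>f$ meets $O(h)$ loose instructions and $O(1)$ chunks of types (C2) and (C3). A chunk of type (C4) depends only on its parent's loop, its bounding cuts, and the output of the preceding phase of scale $f$. So Lemma~\ref{lem:time} applies with $\kappa=O(\lambda)$. A path meets at most one chunk of type (C1), and \eqref{eq:sum} gives $D=O(\lambda\log n)$.

To count misses, let $M'=\min\{M,n/p\}\ge B^{1+\varepsilon}$ and $\lambda'=\gamma M'\le\lambda$. If $\lambda'<s_2$, the work bound suffices as before. Otherwise, every $\lambda'$-chunk is contained in a $\lambda$-chunk, since decreasing $\lambda$ can only decrease $f$ and the size thresholds. Each $\lambda'$-chunk thus runs on one processor without interruption, and Lemma~\ref{lem:chunks} bounds the misses as in the previous subsection. We obtain the following.

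\begin{theorem}
\label{th:private}
For every input and every $p\le n/2$, the graph of \Sort\ has a $p$-processor schedule of length $O(\frac np\log n)$ that does not depend on $M$ or $B$. Whenever $M'=\min\{M,n/p\}\ge B^{1+\varepsilon}$, this schedule incurs $O(\frac nB\log_{M'}n)$ private-cache misses in total. Scheduling overhead and false sharing are not charged.
\end{theorem}

\section{Sorting on a CREW PRAM and on PCM}
\label{sec:pram}

\subsection{CREW PRAM}

On a PRAM we replace the buffers by global arrays and the flags by a clock. We must also assign processors to boxes. Consider one merge of $N$ keys.

Let $o_u$ be the number of keys at leaves to the left of the subtree of $u$. These numbers are computed by prefix sums. Store the key of rank $r$ in $A_u$ at index $o_u+r$ of an array for the level of $u$. Store a cut $(w,r)$ of scale $g$ at index $\lfloor(o_w+r)/s_g\rfloor$ of an array for its level and scale. Distinct cuts in one array get distinct indices in $[1,N/s_g]$.

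We give the boxes of each phase of scale $g$ distinct numbers in $[1,2N/s_g]$. The root has number $1$. If $s_g$ divides $b$, a child $(w,a,b)$ takes the index of the cut $(w,b)$. Otherwise it is the last piece of the range of $w$ in its parent. If the parent has number $i$, and $w$ is the $j$-th node of its level in the parent, the child takes the number
\[
\lfloor N/s_g\rfloor+2^{2g}(i-1)+j\;\le\;N/s_g+2^{2g}\cdot2N/s_g^2\;\le\;2N/s_g .
\]
For each scale and each number, reserve a team of processors and a mailbox. A parent calls a child by writing its descriptor into the mailbox. Mailboxes are cleared at the start and after use.

A box of scale $1$ needs one processor. A box of scale $2g$ with at most $m\ge s_{2g}$ keys makes at most $2^{2g}(2+m/s_g)$ calls at each recursion level of \Strat. These can be indexed by node and position, and each consists of regular loops of width $O(2^{10g})$. A team of $O(2^{12g}m/s_g)$ processors can therefore perform each step of the box in $O(g)$ time. Take $m=N$ for the root and $m=s_{2g}$ otherwise. The teams of scale $2g$ then have $O(2^{12g}N/s_g)$ processors together, and the sum over all scales is $O(N)$.

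Choose a constant $\kappa$ such that each step at scale $h$ takes time at most $\kappa h$, and let $T$ be as in the proof of Lemma~\ref{lem:time}. A box of phase $(\ell,1)$ merges at time $T(\ell)$. A box of phase $(\ell,2g)$ starts its four steps at the times
\[
T(\ell)-16\kappa g,\qquad T(\ell)-12\kappa g,\qquad T(\ell),\qquad T(\ell+g)-12\kappa g .
\]
Keys of level $\ell$ are then written by time $T(\ell)$. Cuts of level $\mu$ and scale $g$ are written by $T(\mu)-14\kappa g$, and descriptors of phase $(\mu,g)$ by $T(\mu)-10\kappa g$. So every item is present when it is needed. A team finishes its own instructions by $T(\ell)+6\kappa g$, before the next phase of its scale starts at $T(\ell)+16\kappa g$.

The merge thus takes $O(H)$ time with $O(N)$ processors. In \Sort, divide the processors among the parts in proportion to their sizes, and start each merge at a fixed deadline for the recursive calls. By \eqref{eq:sum}, the total time is $O(\log n)$. A constant slowdown reduces the number of processors to $n$, and the comparisons are unchanged.

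\begin{theorem}
\label{th:pram}
For every fixed $\varepsilon>0$, \Sort\ can be run on an $n$-processor CREW PRAM in $O(\log n)$ time, with at most $(1+\varepsilon)n\log n$ comparisons.
\end{theorem}

\subsection{Parallel Comparison Model}

Suppose that $n\alpha$ processors are available. For $\alpha<s_2$, use Theorem~\ref{th:pram}. Otherwise, a call of \Sort\ on at most $\alpha$ keys compares all pairs in one round.

In a call on $N>\alpha$ keys, choose $f$ as in Section~\ref{sec:cache} with $\lambda=\alpha$, so that $f=\Theta(\log\alpha)$. A box of scale $f$ compares all pairs of its keys in one round. This takes at most $N\alpha$ comparisons per phase. In larger boxes, replace each binary search by a search with $\lfloor\alpha\rfloor$ comparisons per round.

A step at scale $h>f$ now takes $O(h/f)$ rounds. The timetable above, with base scale $f$ and $\kappa=O(1/f)$, completes the merge in $O(H/\log\alpha)$ rounds. By the processor count above, $O(N)$ searches are in progress at any time. Each round therefore has $O(n\alpha)$ comparisons in total, and can be split into $O(1)$ legal rounds. Summing with \eqref{eq:sum} gives the last theorem.

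\begin{theorem}
\label{th:pcm}
For $2\le\alpha\le n$, this truncated form of \Sort\ sorts $n$ keys in $O(\log n/\log\alpha)$ rounds on a PCM with $n\alpha$ processors.
\end{theorem}

\section{Conclusion}
\label{sec:concl}

With binary forks, test-and-set and a tall cache, one deterministic comparison sort attains optimal work, optimal span and optimal serial cache complexity, without knowing the parameters of the machine. Its number of comparisons is at most $(1+\varepsilon)n\log n$. The same recursion gives optimal time on a CREW PRAM and on PCM.

The hidden constants are large, and we have not tried to reduce them. The algorithm uses flags in addition to nested joins, so it does not improve on SPMS in the pure fork-join model. Nor have we proved the bounds on misses under work stealing, or on false sharing, that are known for SPMS. Obtaining these at logarithmic span, and obtaining linear space under every schedule, are natural next problems.

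\end{document}
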